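# Lifted Marginal MAP with One-to-One Relations: Where Domain Reduction Becomes Uncomputable

Claude

*Autonomous unpublished manuscript*

## Abstract

In quantifier-free Markov logic networks (MLNs), single occurrence conditions guarantee that marginal MAP (MMAP) has an extreme solution, and the stronger SOM-R condition shrinks the domain to one constant. We determine how much domain reduction survives when the binary query relations must be one-to-one. We study two-variable, single occurrence MLNs over equal-sized domains, in which every formula with both variables is guarded by one of $r$ such relations. Under SOM-R, the limiting log-value per constant is attained on a domain of computable size. For $r\le2$, a domain of size $O(1/\varepsilon)$ attains it up to $\varepsilon$. For $r=3$ without SOM-R, there is a **single fixed MLN whose limiting value is an uncomputable real**, so no computable domain size suffices even approximately. Moreover, the weights in $(0,1)$ at which extreme solutions can stop being optimal are exactly the left-computable reals, including Chaitin's $\Omega$. Existential formulas of finite weight can replace the one-to-one constraints, so the negative results hold in the two-variable fragment, where marginal inference takes polynomial time. The proof uses the undecidability theorem behind the refutation of the Aldous–Lyons conjecture.

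## 1 INTRODUCTION

Relational models such as Markov logic (Richardson and Domingos 2006) describe a large population by a few weighted formulas. Lifted inference (Poole 2003) tries to answer queries at a cost governed by this short description. For marginal queries, every two-variable model can be handled in time polynomial in the domain size. This remains true with existential quantifiers (Van den Broeck, Meert and Darwiche 2014) and with functionality constraints (Kuželka 2021).

For optimization queries one can hope for more, namely to solve a small instance and copy its solution. Sarkhel et al. (2014) and Mittal et al. (2014) obtained such *domain reductions* for MAP. Sharma et al. (2018) obtained one for marginal MAP (MMAP), where latent predicates are summed out before maximizing. They asked for further rules, for approximate lifting, and for lifting under constraints. Behind these questions lies a basic one: in a model where marginal inference is liftable, can MMAP always be reduced, at least approximately, to a domain whose size we can compute?

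We show that it cannot. We stay close to the single occurrence setting of Sharma et al., and add the requirement that the binary query relations, which we call *links*, be one-to-one.

Our first contribution concerns three links. For every left-computable $\omega\in(0,1)$ we construct an MLN with one adjustable weight $-\theta$, where $0\le\theta\le1$. If $\theta\ge\omega$, an extreme assignment is optimal on every domain. If $\theta<\omega$, all extreme assignments lose an exponential factor, and for rational $\theta$ the limiting MMAP value is as hard to compute as $\omega$. For uncomputable $\omega$, this excludes computable approximate domain reduction, convergent computable upper bounds, and complete rules for recognizing extreme solutions.

Our second contribution shows that the hypotheses are tight within the guarded models that we study. Computable domain reduction holds with two links, and it holds with any number of links under the SOM-R condition. Thus the gap between the conditions SOM and SOM-R of Sharma et al. becomes a boundary of computability.

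Our one deep ingredient is the theorem of Bowen, Chapman, Lubotzky and Vidick (2024) and Bowen, Chapman and Vidick (2025) that no algorithm approximates the values of subgroup tests. The closest earlier application is by Lyons, Terlov and Vidnyánszky (2025). They show that the size of a graph needed to imitate the neighborhood statistics of a bounded-degree graph has no bound computable from the radius and the error. In these results the test or the radius is part of the input. We need a single model, and we need to express it with two variables.

Running all computations inside one fixed system is a known idea. It appears in three-variable model counting (Beame et al. 2015), in the characterization of tiling entropies (Hochman and Meyerovitch 2010), and in a quantum lattice model with a phase transition at $\Omega$ (Purcell, Li and Cubitt 2024). Those constructions have a third variable or a given lattice. Here the maximizer chooses the geometry itself and can corrupt any step of a computation at constant cost. Most of our work goes into making such corruption unprofitable.

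## 2 BACKGROUND

**Markov Logic and MMAP:** An MLN $M$ is a finite list of formulas $f_i$ with real weights $w_i$. Its predicates are divided into MAX and SUM predicates. Let $q$ and $s$ assign truth values to their respective ground atoms, and let $N_i(q,s)$ count the true groundings of $f_i$. An MMAP solution maximizes

$$W_M(q)=\mathbb E_s\,2^{\sum_i w_iN_i(q,s)},$$

where $s$ is uniform. Averaging instead of summing changes $W_M$ by a factor independent of $q$. All logarithms have base 2.

**Single Occurrence:** Variables that share an argument position belong to one class. Following Sharma et al., a class is *SOM* if no formula contains two of its variables and it occurs in a MAX predicate. It is *SOM-R* if, in addition, it occurs in all SUM predicates or in none. We call $q$ *extreme* if each MAX predicate has the same value on all its groundings. Sharma et al. prove that in a quantifier-free MLN some MMAP solution is constant along any given SOM class, and that a SOM-R class can be reduced to one constant.

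**Definition 1 (Link MLN).** An *$r$-link MLN*, for $r\ge1$, has two variables $X,Y$ with domains $\Delta_X,\Delta_Y$ of the same size $n$, and satisfies the following.

- Each predicate always takes the same arguments: $(X)$, $(Y)$ or $(X,Y)$.
- There are $r$ binary MAX predicates $R_1,\dots,R_r$, called *links*. They are constrained to be *one-to-one*: each constant occurs in at most one true atom of each link.
- Formulas are quantifier-free. Those containing both variables have the guarded form $R_i(X,Y)\wedge\varphi$.

We regard the two domains as disjoint. Identifying them would give the same ground network. We treat all copies of $X$ as one class and all copies of $Y$ as another, and both classes are SOM. We call $M$ *SOM-R* if one class is, that is, if all SUM predicates contain $X$ or all contain $Y$. Let $\kappa$ be the sum of $|w_i|$ over the formulas with both variables.

The hard constraints are only a convenience.

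**Lemma 1.** *Drop the one-to-one constraints. For each link $R$, add $R(X,Y)$ with weight $-2(\kappa+1)$, and add $\exists Y\,R(X,Y)$ and $\exists X\,R(X,Y)$ with weight $\kappa+1$ each. The MMAP solutions and their value do not change.*

*Proof.* On one-to-one assignments the new weights cancel. If a constant occurs in two true atoms of $R$, make one of them false. The new formulas gain at least $\kappa+1$ and the old ones lose at most $\kappa$, for every $s$. Hence $\log W$ rises by at least 1. ∎

**Domain Reduction:** Put $\mathrm{OPT}(n)=\max_q\log W_M(q)$. Placing assignments side by side, with no links between them, multiplies their values of $W_M$. So $\mathrm{OPT}$ is superadditive. It is also $O(n)$, and Fekete's lemma gives the *rate*

$$\lambda(M)=\lim_{n\to\infty}\frac{\mathrm{OPT}(n)}n=\sup_m\frac{\mathrm{OPT}(m)}m. \tag{1}$$

Let $m_M(\varepsilon)$ be the least $m$ with $\mathrm{OPT}(m)/m\ge\lambda(M)-\varepsilon$. When this $m$ divides $n$, copies of a solution of size $m$ are within a factor $2^{\varepsilon n}$ of optimal. So an approximate reduction always exists, and the question is whether its size can be computed.

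**Computability:** A real is *computable* if an algorithm approximates it to any requested accuracy. It is *left-computable* if the set of rationals below it is computably enumerable (c.e.). Two reals are *Turing equivalent* if each can be computed from approximations to the other. Chaitin's $\Omega$ is left-computable but not computable, and the Turing degrees of left-computable reals are exactly the c.e. degrees (Downey and Hirschfeldt 2010). By (1), a link MLN with computable weights has a left-computable rate.

**Subgroup Tests:** Fix finitely many generators. A *word* is a string of generators and their inverses. A *test* $\mathcal T$ consists of a finite set $\mathcal U$ of nonempty words and a family $\mathcal D$ of subsets of $\mathcal U$. An *action* interprets the generators as permutations of a nonempty finite set. We write $xu$ for the result of applying the letters of $u$ to $x$ from left to right. The point $x$ *passes* if $\{u\in\mathcal U:xu=x\}\in\mathcal D$.

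Let $\mathrm{val}(\mathcal T)$ be the supremum, over all actions, of the fraction of passing points. Let $\|\mathcal T\|$ be one plus the total length of the words in $\mathcal U$.

**Theorem 1** (Bowen, Chapman, Lubotzky and Vidick 2024, Section 7; Bowen, Chapman and Vidick 2025). *Given a Turing machine, one can compute a test $\mathcal T$ and a rational $\gamma\in(0,1]$ such that $\mathrm{val}(\mathcal T)=1$ if the machine halts, and $\mathrm{val}(\mathcal T)\le1-\gamma$ otherwise.*

The original statement draws one of finitely many challenges at random. Requiring a point to pass all challenges of positive probability preserves both conclusions and gives the form above.

## 3 SINGLE OCCURRENCE WITH THREE LINKS

### 3.1 Motivation

Consider two links and SUM predicates $S,T$, with the following formulas for $i=1,2$:

$$\begin{aligned}\log\tfrac32&:\ R_i(X,Y)\wedge(S(X)\Leftrightarrow T(Y)),\\ -1&:\ R_i(X,Y)\wedge\neg(S(X)\Leftrightarrow T(Y)).\end{aligned}$$

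Write the latent truth values as signs. Each true link atom contributes a factor $1+\sigma\sigma'/2$, where $\sigma,\sigma'$ are the signs at its ends. We say that it *couples* them. The links form paths and cycles. When the product is expanded, a term has nonzero mean only if every sign occurs in it an even number of times. Therefore

$$\text{a path contributes }1,\qquad\text{a cycle of length }L\text{ contributes }1+2^{-L}. \tag{2}$$

Each formula sees a single edge, yet the sum detects whether a long walk returns to its start. With three links, this is enough for our main result.

**Theorem 2.** *Let $\omega\in(0,1)$ be left-computable. There is a 3-link MLN $M_\theta$, with only unary SUM predicates, in which one formula has weight $-\theta$ and all other weights are fixed logarithms of rationals, such that the following hold for $\theta\in[0,1]$.*

*(a) If $\theta\ge\omega$, the all-false assignment is an MMAP solution for every $n$.*

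*(b) If $\theta<\omega$, then $\lambda(M_\theta)>0$, while every extreme assignment has $\log W\le0$ for $n\ge2$.*

*(c) For rational $\theta<\omega$, the rate $\lambda(M_\theta)$ is Turing equivalent to $\omega$.*

*(d) There is a unary MAX predicate $\mathit{Gain}$ whose fraction of true groundings converges to $\lambda(M_0)$ along every sequence of MMAP solutions of $M_0$ with $n\to\infty$.*

### 3.2 Proof of the Main Theorem

We apply three transformations and then bound the resulting objective from both sides.

#### 3.2.1 Problem Transformation (PT) 1

**Objective PT1:** Allow actions with defects, and fix the number of generators.

**Lemma 2.** *Let the generators of $\mathcal T$ act on a finite set by partial injections. Let $B\subseteq Z$ be subsets such that $xs$ is defined and lies in $Z$ for every $x\in Z\setminus B$ and every letter $s$. Call $x\in Z\setminus B$ clean if its walks along the words of $\mathcal T$ avoid $B$. If all clean points pass, then*

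$$(1-\mathrm{val}(\mathcal T))\,|Z|\le\|\mathcal T\|\,|B|.$$

*Proof.* There are at most $\|\mathcal T\|$ prefixes of the words, counting the empty one, and each acts injectively. So at most $\|\mathcal T\||B|$ points of $Z$ are not clean. Restrict each generator to the pairs inside $Z$ and extend it to a permutation of $Z$. The walks of clean points do not change, so these points pass in the resulting action. ∎

**Lemma 3.** *Theorem 1 holds for tests over three generators $\mathsf a,\mathsf b,\mathsf c$.*

*Proof.* Let $\mathcal T$ have generators $s_0,\dots,s_{k-1}$, padded so that $k\ge3$. Put $g_j=\mathsf a^j\mathsf b\mathsf a^{-j}$, and call $y$ *marked* if $y\mathsf c=y$. The new test makes two demands on $y$:

- One of $y,y\mathsf a,\dots,y\mathsf a^{k-1}$ is marked.
- If $y$ is marked, then all $yg_j^{\pm1}$ are marked, and $y$ passes $\mathcal T$ with $g_j$ in place of $s_j$.

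This is a test, because $yu$ is marked exactly when $u\mathsf cu^{-1}$ fixes $y$.

An action of the $s_j$ on $Z$ gives an action on $Z\times\mathbb Z_k$. Set $(x,j)\mathsf a=(x,j+1)$ and $(x,j)\mathsf b=(xs_j,j)$. Let $\mathsf c$ fix sheet 0 and rotate the other sheets. The failing fraction does not increase, so value 1 is preserved.

Now let $\mathrm{val}(\mathcal T)\le1-\gamma$, and suppose a fraction $\delta$ of some action fails the new test. At least a fraction $(1-\delta)/k$ is marked. Apply Lemma 2 to the $g_j$, with $Z$ the marked points and $B$ the failing marked points. This gives $\gamma(1-\delta)/k\le\|\mathcal T\|\delta$, so $\delta\ge\gamma/(k\|\mathcal T\|+1)$. ∎

#### 3.2.2 Problem Transformation 2

**Objective PT2:** Realize any local objective exactly as an MMAP problem.

**Definition 2 (Local Score).** A *structure* is a finite set of points with two partial injections $\alpha,\beta$ and some unary predicates. A *condition* on a point $x$ is a Boolean combination of statements of two kinds, where $u$ is a word in $\alpha,\beta$:

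- "$xu$ is defined and satisfies $P$", where $P$ is a predicate or *true*;
- "$xu$ is defined and equals $x$".

We write $xu=xv$ for $xuv^{-1}=x$. A *local score* is a finite list of weighted conditions. The score of a structure is the sum, over all points, of the weights of the conditions that hold there.

An assignment $q$ to a 3-link MLN determines a structure $\mathrm{Str}(q)$ on $\Delta_X$. The map $\alpha$ follows $R_1$ to $\Delta_Y$ and returns along $R_3$. The map $\beta$ follows $R_2$ and returns along $R_3$. The predicates of the structure are unary MAX predicates in $X$. Every structure on $\Delta_X$ arises this way, with $R_3$ a bijection.

**Lemma 4.** *Let a local score be given, and let the positive integer $K$ bound the sum of the absolute values of its weights. There is a 3-link MLN with only unary SUM predicates such that*

$$\log W(q)\le\mathrm{score}(\mathrm{Str}(q))\quad\text{for all }q.$$

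*Equality holds for the all-false assignment, and for some assignment representing any given structure. Each condition becomes one formula of the same weight. The rest of the MLN depends only on the conditions and on $K$, and its weights are logarithms of rationals.*

*Proof.* We add MAX predicates that report the basic statements, together with checks on those reports. A nonempty word $u$ unfolds into link steps $\ell_1,\dots,\ell_L$ that alternate between the two domains. Write $\ell_j(v,v')$ for the link atom saying that step $j$ leads from $v$ to $v'$. In formulas, $v$ and $v'$ stand for $X$ and $Y$ in the appropriate order.

*Reporting $P$ at $xu$.* Add unary MAX predicates $A_0,\dots,A_{L-1}$ on alternating sides, and put $A_L=P$. For $1\le j\le L$ add

$$\begin{aligned}-K&:\ A_{j-1}(v),\\ -K&:\ \ell_j(v,v')\wedge A_j(v'),\\ 2K&:\ \ell_j(v,v')\wedge A_j(v')\wedge A_{j-1}(v).\end{aligned}$$

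Each $v$ has at most one successor $v'$. So the total at $v$ is 0 if the check

$$A_{j-1}(v)\Leftrightarrow\exists v'\,(\ell_j(v,v')\wedge A_j(v'))$$

holds, and $-K$ if it fails. Blame a failure on the point $x$ whose walk is at $v$ after $j-1$ steps, if there is one. By injectivity there is at most one. At an unblamed point $x$, the report $A_0(x)$ is correct.

*Reporting $xu\ne x$.* Add a unary MAX predicate $E_u(X)$, intended to mean $xu=x$. Add two more that give each point one of four colors. Use the previous construction to report whether $xu$ is defined and what color it has. Give weight $-K$ to the formula in $X$ saying that $E_u(x)$ is false although $xu$ is reported to be defined and to have the color of $x$. Each true grounding is a failed check, blamed on $x$.

*Reporting $xu=x$.* Choose an integer $H$ with $Z_u:=(1+2^{-L})^H\ge4^K$. Add fresh unary SUM predicates $S_{j,h}$ for $j\in\mathbb Z_L$ and $1\le h\le H$, on alternating sides. As in Section 3.1, couple $S_{j-1,h}(v)$ to $S_{j,h}(v')$ whenever $\ell_j(v,v')$ holds. For $j=1$, couple them only if $E_u(v)$ also holds. Give $E_u(X)$ weight $-\log Z_u$.

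For each $h$, the couplings form disjoint paths and cycles. Their cycles correspond to the cycles $O$ of the map $u$ that lie inside $E_u$. By (2), these formulas contribute the factor

$$Z_u^{-|E_u|}\prod_O\bigl(1+2^{-L|O|}\bigr)^H.$$

Call $x\in E_u$ a *false claim* unless $xu=x$. Count it as a failed check, blamed on $x$. Fixed points cancel exactly in the displayed factor. Every other cycle contributes at most $Z_u$ to the product and contains at least two false claims. With $b$ false claims the factor is therefore at most $Z_u^{-b/2}\le2^{-Kb}$, and it equals 1 if $b=0$.

*The conditions.* Replace each basic statement by its report. Statements about the empty word need no report. Each condition becomes a formula in $X$, which we add with its weight.

All reports at an unblamed point are correct. At a blamed point, the condition formulas exceed the true score by at most $K$. The checks cost at least $K$ per failure, and each failure blames at most one point. This proves the inequality.

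Given a structure, set all reports truthfully. Color the paths and cycles of each $u$ so that $x$ and $xu$ differ in color whenever they are distinct. Then no check fails and equality holds. No check fails in the all-false assignment either. ∎

#### 3.2.3 Problem Transformation 3

**Objective PT3:** Run infinitely many tests inside one local score.

Let $\rho_1,\rho_2,\dots$ be a computable list of the dyadic rationals in $(0,1)$. The set $I=\{i:\rho_i<\omega\}$ is c.e. Lemma 3 therefore gives computable sequences of tests $\mathcal T_i$ over $\mathsf a,\mathsf b,\mathsf c$ and of rationals $\gamma_i>0$ such that

$$\mathrm{val}(\mathcal T_i)=1\ \text{ for }i\in I,\qquad\mathrm{val}(\mathcal T_i)\le1-\gamma_i\ \text{ for }i\notin I.$$

We will store the configurations of a machine in rows of points. Every row after the first must be derived from *two* rows of the previous time step that no other row uses. This has two effects. The number of rows halves at each step, so all times fit into a linear number of points. Also, a wrong row that looks locally correct needs two wrong predecessors, so errors cannot multiply.

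**The machine.** The *code* of a test has one clause for each $D\in\mathcal D$. The clause starts with a separator and lists every $u\in\mathcal U$, preceded by $+$ if $u\in D$ and by $-$ otherwise.

Fix a deterministic Turing machine with a one-way infinite tape of two tracks, started on a blank tape at time 1. It runs stages $i=1,2,\dots$ as follows.

1. At a time $t_i\ge2$ it is in a state marked TEST. The first track then holds exactly the code of $\mathcal T_i$.
2. It waits until a time $p_i>t_i$ with $2^{p_i-t_i}\ge\|\mathcal T_i\|/\gamma_i$, when it is in a state marked COST.
3. It sweeps over the binary digits of $\rho_i$, written beforehand. At time $p_i+k$ it is in a state marked PAY exactly when the $k$th digit is 1. The sweep ends before $t_{i+1}$.

Marked states occur at no other times. Let $C_t$ be the string of the first $t$ tape squares at time $t$, with the state attached to the scanned square. Letter $j$ of $C_{t+1}$ is a fixed function of letters $j-1,j,j+1$ of $C_t$, with missing letters read as padding. Extend this *transition rule* arbitrarily to all triples.

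**The structure.** Unary predicates give each point a letter, a state of a finite automaton described below, and two bits $\mathit{Flag}$ and $\mathit{Gain}$. A point may instead have no letter, which is the case when all its predicates are false. Name the seven words $\alpha^j\beta\alpha^{-j}$, for $0\le j\le6$, as

$$\mathsf n,\ \mathsf f_1,\ \mathsf f_2,\ \mathsf a,\ \mathsf b,\ \mathsf c,\ \mathsf e.$$

A *cell* is a point with a letter. A cell $x$ is a *head* if $x\mathsf n^{-1}$ is undefined, and is *last* if $x\mathsf n$ is undefined. A *seed* is a head that is last. The *row* of a head $x$ is the path $x,x\mathsf n,x\mathsf n^2,\dots$, and its *content* is its string of letters. Rows are finite and disjoint because $\mathsf n$ is injective. A row is *flagged* if its head is.

The automaton reads a row from right to left. At each cell $x$ it sees the letter and the bit "$x\mathsf e=x$". It decides which marked states occur in the row. It also decides whether the code is *satisfied*. This means that in some clause, the bit at the last letter of each word is true exactly when the sign of that word is $+$. These are regular properties, so a deterministic finite automaton suffices.

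**The requirements.** Each cell $x$ must satisfy R1–R7, and each point must satisfy R8.

- **R1 (Rows).** If $x\mathsf n$ is defined, it is a cell.
- **R2 (Seeds).** If $x$ is a seed, its letter is $C_1$, and for $1\le j<32$ the point $x\alpha^j$ is defined and is not a seed.
- **R3 (Children).** If $x$ is not last, then $x\mathsf f_1\mathsf f_2^{-1}$ and $x\mathsf f_2\mathsf f_1^{-1}$ are undefined, and for each $\mathsf f\in\{\mathsf f_1,\mathsf f_2\}$:
  - $x\mathsf f$ is a cell, and is a head if $x$ is;
  - if $x\mathsf n$ is last then $x\mathsf f$ is last, and otherwise $x\mathsf{nf}=x\mathsf{fn}$;
  - the letter of $x$, and that of $x\mathsf n$ if it is last, follow by the transition rule from the letters at $x\mathsf{fn}^{-1},x\mathsf f,x\mathsf{fn}$.
- **R4 (Generators).** For $s\in\{\mathsf a,\mathsf b,\mathsf c\}^{\pm1}$, the point $xs$ is a cell with the same letter and flag as $x$. It is a head if $x$ is, and last if $x$ is. If $x$ is not last, then $x\mathsf ns=xs\mathsf n$.
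- **R5 (Words).** If $x$ is not a head and its first track holds $s\in\{\mathsf a,\mathsf b,\mathsf c\}^{\pm1}$, then $x\mathsf e=x\mathsf n^{-1}\mathsf{en}s$. Otherwise $x\mathsf e=x$.
- **R6 (Automaton).** The automaton state at $x$ results from reading $x$ in the state stored at $x\mathsf n$, or in the initial state if $x$ is last.
- **R7 (Flags).** Let $x$ be a flagged head. If its automaton state indicates TEST, it also indicates that the code is satisfied. Otherwise $x\mathsf f_1$ and $x\mathsf f_2$ are defined and flagged.
- **R8 (Gain).** $\mathit{Gain}$ holds only at flagged heads that indicate PAY.

All of these are conditions in the sense of Definition 2. Let $V$ be the number of points that violate some requirement. Define

$$\mathrm{score}=\#\mathit{Gain}-\theta\cdot\#\{\text{flagged heads indicating COST}\}-8V.$$

Let $M_\theta$ be the MLN given by Lemma 4 with $K=10$. We will show that its rate is

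$$\lambda_\theta=\sum_{i\in I}2^{-p_i-4}\,(\rho_i-\theta)^+,\qquad\text{where }z^+=\max(z,0). \tag{3}$$

#### 3.2.4 Bounding the Score

Call a row *valid* if none of its points violates a requirement. Call it *genuine* if it is valid and its content is some $C_t$. All other rows are *faulty*.

**Lemma 5.** *Let $\theta\in[0,1]$. A structure with $n$ points and $G_1$ genuine rows of length one satisfies $G_1\le n/32$ and*

$$\mathrm{score}\le32G_1\lambda_\theta-V.$$

*Proof.* By R2 and injectivity, the sets $\{x\alpha^j:0\le j<32\}$ of valid seeds are disjoint and have 32 points each. So $G_1\le n/32$.

*Faulty rows are few.* Consider a valid row of length $t+1\ge2$. By R3, each of $\mathsf f_1,\mathsf f_2$ maps its first $t$ cells onto an entire row of length $t$, which we call a *child*. Its content follows from that of either child by the transition rule. The first clause of R3 and injectivity show that all children of all valid rows are distinct.

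A valid faulty row has length at least two by R2. Both its children are faulty, since a child with content $C_t$ would force content $C_{t+1}$. Let $F$ be the number of faulty rows. At most $V$ rows are invalid, so $2(F-V)\le F$. Hence

$$F\le2V. \tag{4}$$

*Rows halve.* Among the rows of length $t$, let $G_t$ count the genuine ones, $\Phi_t$ the flagged genuine ones, and $F_t$ the faulty ones. Put $\eta_t=\sum_{\tau<t}2^{\tau-t}F_\tau$, so that $\sum_t\eta_t\le F$. Counting children gives $2G_{t+1}\le G_t+F_t$, and therefore

$$G_t\le2^{1-t}G_1+\eta_t. \tag{5}$$

If $t+1$ is not a TEST time, R7 similarly gives $2\Phi_{t+1}\le\Phi_t+F_t$. Therefore

$$\Phi_{t'}\le2^{t-t'}\Phi_t+\eta_{t'}\qquad\text{for }t_i\le t\le t'<t_{i+1}. \tag{6}$$

*Flags at a stage $i\notin I$ require faults.* Let $Z$ be the set of heads of flagged rows with content $C_{t_i}$. Let $B\subseteq Z$ consist of the heads of invalid rows. By R4, each letter $s$ maps a valid row, position by position, onto a row with the same content and flag. So $Z$ and $B$ have the closure property in Lemma 2.

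Let $x\in Z$ be clean. Suppose a word $u=s_1\cdots s_L$ of the code occupies positions $j+1,\dots,j+L$. Position $j$ holds a sign, so $\mathsf e$ fixes cell $j$ of the row of $x$. By R4, R5 and induction on $k$, the map $\mathsf e$ sends cell $j+k$ of this row to cell $j+k$ of the row of $xs_1\cdots s_k$. Thus the bit at the end of $u$ is true exactly when $xu=x$. By R6 and R7 the code is satisfied, so $x$ passes $\mathcal T_i$.

Lemma 2 now gives $\gamma_i\Phi_{t_i}\le\|\mathcal T_i\|F_{t_i}$. By (6) and the choice of $p_i$,

$$\Phi_{p_i}\le F_{t_i}+\eta_{p_i}\qquad\text{for }i\notin I. \tag{7}$$

*Adding up.* Let $P_i$ be the set of PAY times of stage $i$, so that $\sum_{t\in P_i}2^{p_i-t}=\rho_i$. By (6), the genuine PAY and COST rows of this stage contribute, at their heads, at most

$$\sum_{t\in P_i}\Phi_t-\theta\Phi_{p_i}\le(\rho_i-\theta)^+\Phi_{p_i}+\sum_{t\in P_i}\eta_t.$$

For $i\in I$ use $\Phi_{p_i}\le G_{p_i}$ and (5). For $i\notin I$ use (7). Since $(\rho_i-\theta)^+\le1$ and all the times involved are distinct, the sum over all stages is at most

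$$32G_1\lambda_\theta+\sum_t\eta_t+\sum_iF_{t_i}\le32G_1\lambda_\theta+2F.$$

By R8, every remaining $\mathit{Gain}$ point either heads a faulty row or is a violation, so there are at most $F+V$ of them. The remaining COST terms are nonpositive. By (4),

$$\mathrm{score}\le32G_1\lambda_\theta+3F+V-8V\le32G_1\lambda_\theta-V.\qquad∎$$

**Lemma 6.** *For every $\theta\in[0,1]$ and $\varepsilon>0$, some structure on $n\ge1$ points has score at least $(\lambda_\theta-\varepsilon)n$.*

*Proof.* Fix $k\ge1$ and $\delta>0$. Put $J=\{i\le k:\theta<\rho_i<\omega\}$ and $T=t_{k+1}-1$. For each $i\in J$, choose an action on a set $Z_i$ in which at most a fraction $\delta$ fails $\mathcal T_i$. Let $n=2^{T+4}\prod_{i\in J}|Z_i|$.

Take the points to be $\mathbb Z_n$, with $x\alpha=x+1$. For each $t\le T$, create a *level* of $2^{-t-4}n$ rows with content $C_t$. This uses $n/32$ seeds, and at most $n\sum_tt\,2^{-t-4}=n/8$ cells in all. Place the seeds at the multiples of 32 and the other cells at other multiples of 8.

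Define the seven maps on cells as follows.

- $\mathsf n$ is the successor within a row.
- $\mathsf f_1$ and $\mathsf f_2$ map the first $t$ cells of row $j$ at level $t+1$ onto rows $2j-1$ and $2j$ at level $t$.
- $\mathsf a,\mathsf b,\mathsf c$ permute the rows of level $t_i$, for $i\in J$, by disjoint copies of the action on $Z_i$. They preserve positions and fix all cells of other levels.
- $\mathsf e$ is defined by R5, by induction on the position. It permutes the cells of each level and position.

If $\mathsf h$ is the map named by $\alpha^j\beta\alpha^{-j}$, set $(x+j)\beta=x\mathsf h+j$ for each cell $x$ in its domain. Leave $\beta$ undefined elsewhere. Then $\beta$ is injective and preserves residues modulo 8. So the seven words and their inverses act on cells as intended.

Fill in the automaton states by R6. For $i\in J$, flag all heads at levels $t_i,\dots,t_{i+1}-1$, and make $\mathit{Gain}$ true at those on PAY levels. All other flags and $\mathit{Gain}$ atoms are false. The only violations are of R7, at heads that fail their test, so $V\le\delta n$. The score is at least

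$$n\sum_{i\in J}2^{-p_i-4}(\rho_i-\theta)-8\delta n.$$

Take $k$ large and $\delta$ small. ∎

**Theorem 2 (Proof).** By Lemma 4, $\mathrm{OPT}(n)$ is the largest score on $n$ points. Lemmas 5 and 6, together with (1), give $\lambda(M_\theta)=\lambda_\theta$. By (3), this is positive exactly when a dyadic rational lies in $(\theta,\omega)$, that is, when $\theta<\omega$.

(a) Here $\mathrm{OPT}(n)\le0$. The all-false assignment has no cells and no $\mathit{Gain}$ points, so it has $\log W=0$.

(b) For $n\ge2$, an extreme one-to-one assignment has no true link atom. Then R2 fails at every seed, so $G_1=0$. Lemmas 4 and 5 give $\log W\le0$.

(c) The series (3) converges effectively, so $\omega$ computes $\lambda_\theta$. Conversely, suppose $\lambda_\theta$ is given and we must decide whether $j\in I$. If $\rho_j\le\theta$, the answer is yes. Otherwise enumerate $I$ until the terms found so far sum to more than $\lambda_\theta-2^{-p_j-4}(\rho_j-\theta)$. Then $j\in I$ exactly when $j$ has already appeared. The set $I$ computes $\omega$.

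(d) For $\theta=0$, an MMAP solution has score $\lambda_0n-o(n)$. Lemma 5 forces $V=o(n)$. So $\#\mathit{Gain}=\mathrm{score}+8V=\lambda_0n+o(n)$. ∎

The theorem also holds for the unconstrained MLN of Lemma 1. The only new case is an extreme assignment in which a link is true everywhere. Making it one-to-one takes at least $n^2-n$ of the deletions in Lemma 1. Since $\mathrm{OPT}(n)\le n$, it has $\log W\le n-(n^2-n)\le0$ for $n\ge2$.

### 3.3 Consequences for Lifting Rules

Consider a link MLN with one weight $-\theta$ and all other weights computable. Call $\omega\in(0,1)$ its *threshold* if, for $\theta\in[0,1]$, an extreme MMAP solution exists for every $n$ exactly when $\theta\ge\omega$.

**Corollary 1.** *The thresholds of 3-link MLNs are exactly the left-computable reals in $(0,1)$. The Turing degrees of the rates of 3-link MLNs with computable weights are exactly the c.e. degrees.*

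*Proof.* Theorem 2 realizes all of them. Conversely, a rational $\theta\in[0,1]$ is below a threshold exactly when, for some $n$, some assignment strictly beats all extreme ones. Such witnesses can be enumerated. Rates are left-computable by (1). ∎

**Corollary 2.** *Let $\omega$ in Theorem 2 be uncomputable, for example Chaitin's $\Omega$.*

1. *No computable function of $k$ bounds $m_{M_0}(1/k)$.*
2. *No computable sequence of rational upper bounds on $\lambda(M_0)$ converges to it.*
3. *Suppose an algorithm accepts a rational $\theta\in[0,1]$ only if $M_\theta$ has an extreme MMAP solution for every $n$. Then, for some $\delta>0$, it accepts no $\theta\in[\omega,\omega+\delta)$, although all these weights have that property.*

*Proof.* Given a bound $g(k)$, the number $\max_{m\le g(k)}\mathrm{OPT}(m)/m$ would be within $1/k$ of $\lambda(M_0)$, which would make the rate computable. A failure of the second or third statement would approximate $\lambda(M_0)$ or $\omega$ from above. Both are left-computable, so they would be computable. ∎

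The SOM-R rule changes the weights when it reduces the domain. Such changes cannot evade the first statement. However a pattern of size $m$ is chosen, its disjoint copies have value at most $\mathrm{OPT}(m)/m$ per constant.

## 4 ALGORITHMIC FRAMEWORK

Theorem 2 uses three links and unary SUM predicates on both sides. If either feature is removed, a simple algorithm works: compute a size $m$, solve the ground problem of size $m$, and return copies of the solution.

View an assignment as a bipartite graph on $\Delta_X\cup\Delta_Y$, with an edge wherever some link holds.

**Theorem 3 (SOM-R, any number of links).** *For a SOM-R link MLN, one can compute from the list of predicates an integer $m$ with $\lambda(M)=\mathrm{OPT}(m)/m$. Whenever $m$ divides $n$, copies of a solution of size $m$ form an exact MMAP solution.*

*Proof.* We count local types, as is standard for two-variable logic (Pratt-Hartmann 2005). The *label* of a constant lists its unary MAX values. The *type* of an edge lists its true links and the labels of its ends. The *star* of a constant consists of its side, its label and the types of its edges. Each link occurs at most once in a star, so there are finitely many stars.

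By symmetry, assume that all SUM predicates contain $X$. Given $q$, the average defining $W_M(q)$ factors over $x\in\Delta_X$, and the factor of $x$ depends only on its star. Formulas in $Y$ alone depend only on labels. So $\log W_M(q)/n$ is a linear function of the star counts divided by $n$.

These frequencies lie in a rational polytope. They are nonnegative, they sum to 1 on each side, and both sides see equally many edges of each type. Let $D$ be a common denominator of all vertices of the polytope, and take a vertex that maximizes the linear function.

Create $D$ constants on each side with the star frequencies of this vertex, and pair edge ends of equal type. This gives a bipartite multigraph with at most $rD$ edges. Number its edges by distinct elements of $\mathbb Z_{rD}$. Replace each constant $v$ by copies $(v,k)$ for $k\in\mathbb Z_{rD}$. Replace edge number $i$, joining $x$ and $y$, by the edges joining $(x,k)$ and $(y,k+i)$.

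The result has the same stars and no parallel edges. So it is an assignment of size $m=rD^2$ that attains the maximum over the polytope. This maximum bounds $\mathrm{OPT}(n)/n$ for every $n$. ∎

Theorem 3 applies to MAP inference in $M_0$, since making its unary SUM predicates MAX leaves a 3-link MLN with no SUM predicates. Marginal inference in $M_0$ takes time polynomial in $n$ (Kuželka 2021). The uncomputability in Theorem 2 comes from combining the two operations.

**Theorem 4 (At most two links).** *For every $r$-link MLN with $r\le2$ and every $m\ge1$,*

$$0\le\lambda(M)-\mathrm{OPT}(m)/m\le2\kappa/m.$$

*In particular, $m_M(\varepsilon)\le1+2\kappa/\varepsilon$, and the rate is computable when the weights are.*

*Proof.* Take an MMAP solution whose size $n$ is a multiple of $m$. Its graph consists of paths and cycles. List the constants component by component, in order along each component, so that the two sides alternate. To do this, start each component of even order in $\Delta_X$. Paths of odd order with a surplus in $\Delta_X$ are as numerous as those with a surplus in $\Delta_Y$, so list them in pairs.

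Cut the list into $n/m$ segments of length $2m$. At most two edges cross each cut, and deleting an edge changes $\log W$ by at most $\kappa$. Hence

$$\mathrm{OPT}(n)\le\frac nm\bigl(\mathrm{OPT}(m)+2\kappa\bigr).$$

Divide by $n$ and apply (1). ∎

## 5 CONCLUSION

For link MLNs, domain reduction for MMAP is effective under SOM-R or with at most two links. With three links and no SOM-R condition, one fixed model has an uncomputable rate, and any left-computable number in $(0,1)$ can be the threshold for extreme solutions. So no general, effective method of approximate domain reduction for MMAP covers two-variable Markov logic with existential quantifiers.

These results concern inference that is independent of the domain size. For a given $n$, MMAP remains computable by enumeration, and we prove no bound on its running time in $n$. The model in Theorem 2 is also very large. It remains open how few latent predicates suffice, whether every left-computable real is itself a rate, and whether Theorems 3 and 4 have analogues for unguarded formulas.
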